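# On the largest eigenvalues of a Hermitian random matrix with long-range correlated entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real symmetric and complex Hermitian $N\times N$ random matrices whose entries have joint cumulants decaying along trees like the inverse $s$-th power of the distance, with constants that grow at most factorially in the order. We assume a bounded expectation, a non-degenerate covariance and a regularity condition at the upper edge of the associated Dyson equation. We prove that the largest eigenvalues have Tracy–Widom fluctuations whenever $s>4/3$. This range includes non-summable correlations, and no mixing or finite-range condition is needed. An example shows that the exponent $4/3$ is optimal. The proof uses the moment method.

**AMS Subject Classification (2020):** 60B20, 15B52.

## 1 Introduction

Consider a Hermitian $N\times N$ random matrix $H=A+N^{-1/2}W$, where $A$ is deterministic and the entries of $W$ are centered and of order one. For Wigner matrices, the largest eigenvalue fluctuates on the scale $N^{-2/3}$ and follows the Tracy–Widom law [22, 23]. A standard way to allow dependence is to let the joint cumulants of the entries decay along trees, like $d^{-s}$ in the distance $d$ between index pairs [8, 10]. Since the index set is two-dimensional, this decay is summable exactly when $s>2$. For $A=0$, Reker [21] showed by the moment method that summable cumulant decay and finite moments give $\|H\|\le N^{\varepsilon}$ with very high probability.

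Results on the fluctuations have needed further hypotheses. Alt, Erdős, Krüger and Schröder [3] proved edge universality for $s>12$, with the decay imposed on general functions of the entries. Adhikari and Che [1] reached $s>2$ for a class of Gaussian matrices. Erdős, Henheik and Riabov [9] allow non-Gaussian entries and $s>2$, provided that each entry is independent of all but $N^{1/2-c}$ others. The comparison theorems in [4, 5] locate the spectrum of other dependent models, but not on the scale $N^{-2/3}$.

We show that a quantitative form of the cumulant decay is the only restriction on the range of dependence that is needed. For matrices with bounded expectation, non-degenerate covariance and a regular upper edge, the Tracy–Widom law holds for $s>4/3$, and it can fail for $s\le 4/3$. The value of the threshold has a simple explanation. For $s<2$, fourth cumulants can make $N^{-1}\operatorname{Tr}H^2$, and with it the edge, fluctuate by $N^{-s/2}$. This is smaller than $N^{-2/3}$ exactly when $s>4/3$. The same mechanism is known for sparse matrices [15].

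Our theorem does not contain those of [3, 9]. We need subexponential entries, we treat only extreme edges, and we do not prove a local law.

The proof subtracts a GOE or GUE matrix from $H$ at the level of cumulants, in the spirit of the reverse heat flow of [11]. The remainder is in general only a linear functional on polynomials. We bound its moments up to an order slightly above $N^{1/3}$. A ribbon graph expansion with nonnegative coefficients then turns these bounds into edge universality. This expansion builds on Okounkov [20] and Feldheim and Sodin [12] (see also [18]), with Chebyshev polynomials replaced by Faber polynomials of Biane's subordination map [6]. Edge universality for deformed Wigner matrices was proved by resolvent methods in [16].

Section 2 treats the cumulants of order three and higher. Section 3 adds the mean and the covariance, and Section 4 adds the invariant component. The theorems are proved in Section 5.

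### 1.1 Notation and Assumptions on the Model

We set $\beta=1$ in the real symmetric case and $\beta=2$ in the complex Hermitian case. The GOE or GUE matrix $G$ is normalized by
$$\mathbb E G_{ab}G_{cd}=N^{-1}(\delta_{ad}\delta_{bc}+\mathbf 1_{\beta=1}\delta_{ac}\delta_{bd}).$$
We write $\langle R\rangle=N^{-1}\operatorname{Tr}R$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, all unnormalized. Constants $c,C>0$ do not depend on $N$, and $N$ is always large.

For index pairs $\alpha_i\in\{1,\dots,N\}^2$, let $\kappa(\alpha_1,\dots,\alpha_m)$ be the joint cumulant of $W_{\alpha_1},\dots,W_{\alpha_m}$, extended multilinearly to complex variables. Put
$$d(ab,a'b')=\min\{|a-a'|+|b-b'|,\ |a-b'|+|b-a'|\}.$$
The constants $C_0,s,\theta>0$ below are independent of $N$.

**Assumption (A1).** $\mathbb EW=0$ and $\|A\|\le C_0$.

**Assumption (A2).** The entries have all moments. For every $m\ge2$ there are weights $c_{\mathcal T}\ge0$, indexed by the trees $\mathcal T$ on $\{1,\dots,m\}$, such that for all $\alpha_1,\dots,\alpha_m$
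$$|\kappa(\alpha_1,\dots,\alpha_m)|\le\sum_{\mathcal T}c_{\mathcal T}\prod_{\{i,j\}\in\mathcal T}\big(1+d(\alpha_i,\alpha_j)\big)^{-s},\qquad \sum_{\mathcal T}c_{\mathcal T}\le C_0^m\,m!.$$

**Assumption (A3).** $\mathbb E|\operatorname{Tr}RW|^2\ge2\theta\operatorname{Tr}R^2$ for every deterministic $R$ in the symmetry class of $H$.

By Cayley's formula, (A2) allows $c_{\mathcal T}=C^m$. Assumption (A3) is the fullness condition of [3, 9].

The last assumption concerns the matrix Dyson equation
$$M(z)^{-1}=z-A-\mathcal S[M(z)],\qquad \mathcal S[R]=N^{-1}\mathbb E\,WRW. \tag{1}$$
For any positivity preserving $\mathcal S$ and $\operatorname{Im}z>0$, this equation has a unique solution with $\operatorname{Im}M<0$. The solution is the Cauchy transform of a compactly supported, positive semidefinite matrix-valued measure of total mass $1$ [2, 14]. Write
$$\langle M(z)\rangle=\int\frac{\mu(dx)}{z-x},\qquad \tau=\max\operatorname{supp}\mu .$$

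**Assumption (A4).** $\limsup_{x\downarrow\tau}\|M'(x)\|/|\langle M'(x)\rangle|\le C_0$.

This condition involves only the mean and the covariance. It says that the self-consistent edge state is delocalized, which excludes outliers.

### 1.2 Statement of the Main Results

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$. Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_\beta$ point process, that is, the limit of $N^{2/3}(\lambda_i(G)-2)$. Thus $\mathfrak a_1$ has the Tracy–Widom law.

**Theorem 1.** *Assume (A1)–(A4) with $s>4/3$. Then there is a deterministic $\gamma=\gamma_N\in[c,C]$ such that the density of $\mu$ at $\tau-x$ is asymptotic to $\pi^{-1}\gamma^{3/2}\sqrt x$ as $x\downarrow0$. For every fixed $k$, as $N\to\infty$,*
$$\gamma N^{2/3}(\lambda_1-\tau,\dots,\lambda_k-\tau)\Rightarrow(\mathfrak a_1,\dots,\mathfrak a_k).$$

If $-H$ also satisfies (A4), it follows that $N^{2/3}(\|H\|-\max_{x\in\operatorname{supp}\mu}|x|)$ is tight.

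**Theorem 2.** *For every $0<s\le4/3$ there is a centered ensemble with the covariance of $G$ that satisfies (A1)–(A4) and for which*
$$N^{s/2}(\lambda_1-\tau)\Rightarrow\begin{cases}\mathcal N,&s<4/3,\\ \mathcal N+\mathfrak a_1,&s=4/3.\end{cases}$$
*Here $\mathcal N$ is a standard Gaussian variable independent of $\mathfrak a_1$.*

The next statement gives ways to check (A4). By part (a), for $s>3/2$ the usual boundedness assumption on $M$ from [3, 9] is enough.

**Proposition 3.** *Assume (A1) and (A2) with $s>4/3$.*

*(a) If $s>3/2$ and $\|M(x)\|\le C$ on $(\tau,\tau+1)$, then (A4) holds.*

*(b) If $A=0$ and $\mathbb EW^2$ is a multiple of the identity, then (A4) holds.*

*(c) Let $H'$ be an independent Wigner matrix with the covariance of $G$, such that $\sqrt NH'$ has uniformly subexponential entries. Then $H+\lambda H'$ satisfies (A1)–(A4) for every sufficiently large constant $\lambda$.*

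**Example.** Let $(g_\alpha)$ be a symmetric Gaussian array with covariances bounded by $C(1+d)^{-s}$. Let $W_\alpha=f(g_\alpha)-\mathbb Ef(g_\alpha)$, where $\|f^{(j)}\|_\infty\le C^jj!$ for $j\ge1$. The tree formula of [7] expresses $\kappa$ as a sum over trees. Each term is a product of covariances along the edges, times an average of $\prod_if^{(\deg i)}$. There are $(m-2)!/\prod_i(d_i-1)!$ trees with degrees $d_i$, so (A2) holds with $c_{\mathcal T}=C^m\prod_i(\deg i)!$.

### 1.3 Setup for the Moment Method

Assumption (A2) becomes weaker as $s$ decreases. In the proof of Theorem 1 we may therefore take
$$s=\tfrac43+\varepsilon,\qquad 0<\varepsilon<\tfrac16,$$
and we put $K=N^{1/3}\log^2N$.

By (A3), there is a Gaussian matrix $V$, independent of $G$, such that $V+\sqrt\theta G$ has the mean and covariance of $H$. Let $B$ be a matrix of commuting indeterminates, symmetric if $\beta=1$. Define a linear functional on polynomials in its entries by $\widetilde{\mathbb E}1=1$ and
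$$\widetilde{\mathbb E}\,B_{\alpha_1}\cdots B_{\alpha_k}=N^{-k/2}\sum_{\pi}\prod_{P\in\pi}\kappa(\alpha_i:i\in P),$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$ whose blocks all have at least three elements. The moment-cumulant relation gives, for every polynomial $F$ in the matrix entries,
$$\mathbb EF(H)=\mathbb E\,\widetilde{\mathbb E}\,F(V+B+\sqrt\theta G). \tag{2}$$
The main estimate says that $B$ acts like a matrix of norm $N^{-c}$, and that each trace costs only $N^{1/3}$.

**Proposition 4.** *Let $1\le k\le K$, let $\sigma$ be a permutation of $\{1,\dots,k\}$ with $r$ cycles, and let $R_1,\dots,R_k$ be deterministic matrices of norm at most one. Then*
$$\Big|\widetilde{\mathbb E}\sum_{a_1,b_1,\dots,a_k,b_k}\ \prod_{i=1}^kB_{a_ib_i}(R_i)_{b_ia_{\sigma(i)}}\Big|\le r!\,N^{r/3}N^{-ck}. \tag{3}$$

The sum in (3) is a product of $r$ traces, one for each cycle of $\sigma$.

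## 2 Proof of (3) for Cumulants of Order Three and Higher

Let $\operatorname{val}(\pi)$ be the contribution of a partition $\pi$ to (3). We picture the positions $1,\dots,k$ on the cycles of $\sigma$. The *link* $i$ joins the neighboring positions $i$ and $\sigma(i)$ and carries $R_i$. It is *inner* if both positions lie in the same block, and *outer* otherwise.

The inner links organize a block $P$ into *arcs* and *whole cycles*, whose lengths we count in positions. We attach the following numbers to $P$:

- $m$ is its size and $l$ is its number of inner links;
- $h=m-l$ is its number of arcs and $w$ is its number of whole cycles;
- $\chi=1$ if all its arcs and whole cycles have even length, and $\chi=0$ otherwise.

Let $T_P$ be the tensor obtained from $N^{-m/2}\kappa$ by contracting the inner links of $P$. It has $2h$ remaining indices, called *legs*. Each leg leads to another block.

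Order the blocks in any way. Regard $T_P$ as an operator from the legs leading to earlier blocks to the legs leading to later blocks. Then $\operatorname{val}(\pi)$ is a composition of these operators and of the contractions $R_i$ or $R_i^{\mathsf T}$, each tensored with an identity. As in [19], this gives
$$|\operatorname{val}(\pi)|\le\prod_{P}\|T_P\|_{\mathrm{in}\to\mathrm{out}}\le\prod_P\|T_P\|_2. \tag{4}$$

### 2.1 Estimate for a Single Cumulant

**Lemma 5.** *Every block satisfies*
$$\|T_P\|_2\le(C\log N)^m\,m!\,N^{1-m/2+l/6+(w+\chi)/3-\varepsilon l/6}.$$

*Proof.* **Step 1: Reduction to permutation matrices.** At the cost of a factor $C^mm!$, we take absolute values and replace $\kappa$ by $\prod_{e\in\mathcal T}(1+d_e)^{-s}$ for a single tree. At a further cost $2^m$, we fix for each $e=\{i,j\}$ one of the two matchings between the indices of $\alpha_i$ and $\alpha_j$. From now on $d_e$ is the $\ell^1$ distance for this matching.

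Put $\eta=2s-2=\frac23+2\varepsilon<1$. The sum of $\prod_e(1+d_e)^{-2}$ over all $2m$ indices is at most $N^2(C\log N)^m$. Apply the Cauchy–Schwarz inequality to the sum over the contracted indices. The squared norm is then at most $N^{2-m}(C\log N)^m\Sigma$, where
$$\Sigma=\max_{\text{legs}}\ \sum_{\text{contracted indices}}\ \prod_{e\in\mathcal T}(1+d_e)^{-\eta}\prod_{i\text{ inner}}|(R_i)_{b_ia_{\sigma(i)}}|^2 .$$
The matrix $(|(R_i)_{ab}|^2)$ is doubly substochastic, so it is dominated entrywise by a convex combination of permutation matrices. It therefore suffices to bound $\Sigma$ when each $R_i$ is a permutation matrix. There is then one summation variable for each inner link, and both indices at that link are bijective functions of it.

**Step 2: Summation over scales.** Let $\Gamma$ be the graph whose vertices are the inner links and one root, which represents all outer links. Its edges are the $m$ positions, each joining its two adjacent links.

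For $F\subset\mathcal T$, form $\Gamma/F$ by identifying the edges $i$ and $j$ for every $\{i,j\}\in F$, with endpoints identified according to the chosen matching. This graph has $p(F)=m-|F|$ edges. Let $f(F)\le l$ be its number of vertices other than the root.

Choose $J$ with $N\le2^J<2N$. Fix scales $0\le j_e\le J$, restrict the sum to $2^{j_e}\le1+d_e<2^{j_e+1}$, and put $F_j=\{e:j_e\le j\}$. Perform the identifications in order of increasing $j_e$, recording those that merge two distinct vertex classes. The recorded identifications form a forest on the vertices of $\Gamma$, and exactly $f(F_j)-f(\mathcal T)$ of them have scale above $j$.

In each of the $f(\mathcal T)$ components of this forest that avoid the root, choose one variable freely. Every other variable has at most $2^{j_e+2}$ possible values once its parent is known. Hence there are at most $C^m\prod_{j<J}2^{f(F_j)}$ terms. Each term is at most
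$$\prod_e2^{-\eta j_e}=\prod_{j<J}2^{-\eta(p(F_j)-1)}.$$
Summing over the scales gives
$$\Sigma\le(C\log N)^m\max_FN^{f(F)-\eta(p(F)-1)}.$$

**Step 3: Power counting.** Let $t$ be the number of components of $\Gamma/F$ that are trees, including single vertices. Then $f+1\le p+t$, so
$$\tfrac12\big(f-\eta(p-1)\big)\le\tfrac12\big((1-\eta)l+\eta t\big)=\tfrac l6+\tfrac t3-\varepsilon(l-t).$$
The graph $\Gamma$ consists of $h$ closed walks through the root and $w$ disjoint cycles. A closed walk in a tree has even length. Hence $t\le w+\chi$.

It remains to show that $l-t\ge l/6$. A tree component without the root contains a whole cycle of even length, which uses at least two inner links. Thus $t\le1+l/2$, which suffices for $l\ge3$.

Let $l\le2$, so that $h\ge1$. If the root component is not a tree, then $t\le l/2$. If it is a tree, every arc contains an inner link. Since $m\ge3$, this forces $l=2$ and $t=1$. ∎

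We next separate the factor that will pay for the number of partitions. Put
$$\mathsf e(P)=h!\,K^{-(h-1)_+}.$$
Since $m!\le2^mh!\,l!$ and $l!\le24K^{(l-4)_+}$, Lemma 5 gives
$$\|T_P\|_2\le(\log N)^{Cm}\,\mathsf e(P)\,N^{w/3+x(P)}, \tag{5}$$
where
$$6x(P)=\begin{cases}4-h-2\min(l,4)+2\chi-\varepsilon l,&h\ge1,\\ 6-2\min(l,4)+2\chi-\varepsilon l,&h=0.\end{cases}$$
We always have $h+l\ge3$. If $\chi=1$, then also $l\ge h$ and $h+l\ge4$. It follows that
$$6x(P)\le-(h-4)_+-\varepsilon l\quad\text{if } l\ge1,\qquad 6x(P)=4-h\quad\text{if } l=0. \tag{6}$$
Thus $x(P)\le-cm$ unless $l=0$ and $m\in\{3,4\}$. We call these exceptional blocks *critical*. They satisfy $x(P)\le1/6$.

### 2.2 Including the Critical Blocks

A critical block $P$ *follows* a block $Q\ne P$ if every position of $P$ has a neighbor in $Q$. It is *free* if it follows no block. Free blocks have a smaller value than (5) suggests, while the other critical blocks can be placed in fewer ways.

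**Lemma 6.** *In the bound on $|\operatorname{val}(\pi)|$ given by (4) and (5), one may replace $x(P)$ by $x(P)-1/3$ for all free blocks simultaneously.*

*Proof.* Split the tensor of each free block into $O(\log N)$ pieces. A piece is specified by the matchings that attain the distances $d(\alpha_1,\alpha_i)$, with ties broken by a fixed rule, and by a dyadic number $L<2N$ with
$$L\le1+\max_id(\alpha_1,\alpha_i)<2L.$$
The matchings divide the legs into two classes, and each class contains one leg of every position. Fix one piece $T$ for each free block.

Cut $\{1,\dots,N\}$ into intervals of length $L$, and write $T=\sum_{I,I'}T^{I,I'}$ according to $\alpha_1\in I\times I'$. On the support of $T$, every tree has an edge with $1+d_e\ge L/3$. Since $2s>2$, we get
$$\|T^{I,I'}\|_2\le CN^{-m/2}L^{2-s}.$$

Given an order of the blocks, call a class *split* if it contains both an incoming and an outgoing leg. All indices in the first class lie within $2L$ of $I$. If this class is split, terms whose intervals $I$ are at least six steps apart have orthogonal domains and orthogonal ranges. The sum over $I$ then costs only a constant. The sum belonging to an unsplit class costs $C(N/L)^{1/2}$ in Hilbert–Schmidt norm, and we perform it first. If $n$ classes are split, we obtain
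$$\|T\|_{\mathrm{in}\to\mathrm{out}}\le CN^{1-m/2}L^{1-s}(L/2N)^{n/2}.$$

Since $P$ is free, each class leads to at least two distinct blocks. In a uniformly random order, $P$ lies between two given blocks with probability $1/3$. The mean of $n$ is therefore at least $2/3$.

Inequality (4) holds for every order, so we may take the geometric mean of the bounds over all orders. Each free block then contributes at most
$$CN^{1-m/2}L^{1-s}(L/2N)^{1/3}\le CN^{1-m/2-1/3}.$$
Summing over the pieces costs only logarithmic factors. ∎

### 2.3 Proof of Proposition 4

**Step 1: Redistributing powers of $N$.** For each critical block that is not free, choose by a fixed rule a block that it follows, and call this its *leader*. A block with $h$ arcs has at most $2h$ neighboring positions, so it leads at most $2h/3$ blocks.

If a leader $Q$ has $h\ge40$, move a factor $N^{1/5}$ from each block that it leads to $Q$. The exponents of these blocks become at most $-1/30$. By (6), the exponent of $Q$ becomes at most
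$$x(Q)+\tfrac{2h}{15}\le-\tfrac h{60}-\tfrac{\varepsilon l}6 .$$

Now consider the critical blocks whose leader has fewer than 40 arcs. Remove one block from each cycle of the leader map on this set, and call the remaining blocks of the set *dependent*. A dependent block satisfies $\mathsf e(P)N^{x(P)}\le CN^{-1/2}$. Each cycle has length at least two, so we can move a factor $N^{1/5}$ from its removed block to a dependent block on it.

Every block now carries a factor $N^{-cm}$. Absorbing the logarithms, we obtain
$$|\operatorname{val}(\pi)|\le N^{r/3-ck}\prod_{P\text{ not dependent}}\mathsf e(P). \tag{7}$$

**Step 2: Summing over partitions.** We encode $\pi$ by the following data.

1. We record the set of inner links and the union $D$ of the dependent blocks. There are at most $4^k$ choices, and they determine the arcs and whole cycles.

2. We record the partition of the arcs outside $D$. Reveal it block by block, always starting from the first unused arc. A block with $h$ arcs can be chosen in at most $K^{h-1}/(h-1)!$ ways. Multiplied by $\mathsf e(P)$, this is $h\le2^h$. There are at most $2^k$ sequences of block sizes, so the weighted count is at most $4^k$.

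3. For each whole cycle we record one position of its block: the first one on an arc if there is one, and the first one otherwise. There are at most $k^r\le r!\,e^k$ choices.

4. For each position in $D$, we record which of its two neighbors lies in its leader. We also record the rank of its block among the at most 26 blocks with that leader. There are at most $52^k$ choices.

The first three items determine the blocks that are not dependent. Iterating the leader map from a dependent block eventually reaches one of these. Hence the fourth item determines the dependent blocks inductively.

The products in (7) therefore sum to at most $C^kr!$. Decreasing $c$ proves (3). ∎

## 3 Including the Mean and the 2-Cumulants

Write $V=A+\sum_ig_iV_i$ with independent standard Gaussians $g_i$. Put
$$\mathcal S_V[R]=\sum_iV_iRV_i,\qquad \mathcal S_0[R]=\mathcal S[R]-\theta\langle R\rangle=\mathcal S_V[R]+\mathbf 1_{\beta=1}\tfrac\theta NR^{\mathsf T}.$$
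Since $d(ab,ba')=|a-a'|$ and $1<s<2$, Assumption (A2) gives
$$\|\mathcal S[1]\|\le C,\qquad v^2:=\|\operatorname{Cov}V\|\le CN^{1-s},\qquad\Big\|\sum_iV_i\otimes V_i\Big\|_2\le C. \tag{8}$$
Here $\operatorname{Cov}V$ is the $N^2\times N^2$ covariance matrix of the entries. By positivity and duality, $\mathcal S_V$ is bounded with respect to both $\|\cdot\|$ and $\|\cdot\|_1$. Also, $\operatorname{supp}\mu\subset[-C,C]$ by [2].

Let $V_{\rm f}=A\otimes1+\sum_iV_i\otimes\mathsf s_i$, where the $\mathsf s_i$ are free semicircular elements with trace $\varphi$. The function $M_V(u)=(\mathrm{id}\otimes\varphi)(u-V_{\rm f})^{-1}$ solves (1) with $\mathcal S_V$ in place of $\mathcal S$ [13]. We use three published results, in which $\tilde v^4=v^2\|\mathcal S_V[1]\|$:
$$\lambda_{\max}(V_{\rm f})=\inf_{Z>0}\lambda_{\max}\big(A+Z^{-1}+\mathcal S_V[Z]\big), \tag{9}$$
$$\mathbb P\big(\|V\|>\|V_{\rm f}\|+C\tilde v(\log N)^{3/4}+Cvt\big)\le e^{-t^2}\qquad(t\ge0), \tag{10}$$
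$$\|\mathbb E(u-V)^{-1}-M_V(u)\|\le\tilde v^4|\operatorname{Im}u|^{-5}. \tag{11}$$
The first is Lehner's formula [17]. The others follow from Corollary 2.2 and Theorem 2.8 of [4].

### 3.1 The Deterministic Edge

Let $M_0$ solve (1) with $\mathcal S_0$ in place of $\mathcal S$. Define a probability measure $\nu$ and functions $g,\zeta$ by
$$g(u)=\langle M_0(u)\rangle=\int\frac{\nu(da)}{u-a},\qquad\zeta(u)=u+\theta g(u).$$

**Lemma 7.** *There is $\omega\in[-C,C]$ such that $\operatorname{supp}\nu$ and the spectrum of $V_{\rm f}$ lie in $[-C,\omega-c]$, and*
$$\zeta(\omega)=\tau,\qquad\zeta'(\omega)=0.$$
*With $b=\zeta''(\omega)/2$, the first assertion of Theorem 1 holds for $\gamma=(b\theta^2)^{-1/3}$. Moreover, $\|M_0-M_V\|\le C/N$ outside any fixed neighborhood of the convex hull of the spectrum of $V_{\rm f}$.*

*Proof.* Put $\omega(z)=z-\theta\langle M(z)\rangle$ and $\omega=\lim_{x\downarrow\tau}\omega(x)$. For $x>\tau$ close to $\tau$, let $Y=M'(x)/\langle M'(x)\rangle$. Then $\langle Y\rangle=1$, and $0\le Y\le C$ by (A4). Equation (1) and its derivative give
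$$0<M^{-1}\le C,\qquad M^{-1}YM^{-1}\ge\mathcal S[Y].$$
For $Z=M+tY$ with $t>0$, we have $Z^{-1}\le M^{-1}-tM^{-1}YM^{-1}+Ct^2$ and $\mathcal S_V[Z]\le\mathcal S[Z]-\theta\langle Z\rangle$. Hence
$$A+Z^{-1}+\mathcal S_V[Z]\le\omega(x)-\theta t+Ct^2.$$
For a small constant $t$, formula (9) gives $\lambda_{\max}(V_{\rm f})\le\omega-c$. Since $\|V_{\rm f}\|\le C$ and $\omega\le\tau$, this also shows $|\omega|\le C$.

Now let $u$ stay outside a fixed neighborhood of the convex hull of the spectrum. Put $\mathcal B[Z]=Z-M_V\mathcal S_V[Z]M_V$. Differentiating the equation for $M_V$ with respect to $A$ gives
$$\mathcal B^{-1}[M_VZM_V]=(\mathrm{id}\otimes\varphi)\big[(u-V_{\rm f})^{-1}(Z\otimes1)(u-V_{\rm f})^{-1}\big].$$
Since $\|M_V^{-1}\|\le C(1+|u|)$, the map $\mathcal B^{-1}$ is uniformly bounded with respect to both $\|\cdot\|$ and $\|\cdot\|_1$. Furthermore, with $\Delta=Z-M_V$, the equation $(u-A-\mathcal S_V[Z])Z=1+D$ is equivalent to
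$$\Delta=\mathcal B^{-1}\big[M_V\mathcal S_V[\Delta]\Delta+M_VD\big]. \tag{12}$$

Take $D=\mathbf 1_{\beta=1}\theta N^{-1}Z^{\mathsf T}Z$. The contraction principle gives a solution that is analytic in $u$ and has $\|\Delta\|\le C/N$. Near infinity $Z=M_0$, because the Dyson equation has only one small solution there. So $Z$ is the analytic continuation of $M_0$. This proves the claims on $M_0$ and on $\operatorname{supp}\nu$.

Uniqueness in (1) gives $M(z)=M_0(\omega(z))$, and therefore $\zeta(\omega(z))=z$. In particular $\zeta(\omega)=\tau$. If $\zeta'(\omega)\ne0$, the local inverse of $\zeta$ would continue $\omega(z)$ across $\tau$ with real values on the real axis. This contradicts $\tau\in\operatorname{supp}\mu$.

Finally, $b=\theta\int(\omega-a)^{-3}\nu(da)\in[c,C]$, so
$$\omega(z)=\omega+\sqrt{(z-\tau)/b}+O(|z-\tau|).$$
The density of $\mu$ is $(\pi\theta)^{-1}\operatorname{Im}\omega(x+i0)$, which gives the value of $\gamma$. ∎

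Replace $H$ by $1+(H-\omega)/L$ with a large constant $L$. This preserves the assumptions, with new constants, and the assertion of Theorem 1. From now on we may thus assume that $\omega=1$ and that, for a constant $\rho_0<1$,
$$\operatorname{supp}\nu\cup\operatorname{spec}V_{\rm f}\subset[\tfrac34,\rho_0],\qquad\theta\int\frac{\nu(da)}{(1-a)^2}=1. \tag{13}$$
In particular $\theta\le1/16$. Fix constants $\rho_0<\rho_1<\rho<1$, and let $\nu_j=\int a^j\nu(da)$.

### 3.2 The Moments of $V+B$

**Proposition 8.** *Let $\xi_j=\operatorname{Tr}(V+B)^j-N\nu_j$. For $j_1,\dots,j_r\ge1$ with $j_1+\dots+j_r\le K$,*
$$\big|\mathbb E\,\widetilde{\mathbb E}\,\xi_{j_1}\cdots\xi_{j_r}\big|\le r!\,N^{(1/3-c)r}\rho^{j_1+\dots+j_r}.$$

*Proof.* Let $\Omega=\{\|V\|\le\rho_1\}$. Since $K\log N=o(N^{s-1})$, the bounds (8) and (10) give
$$\mathbb P(\Omega^c)\le e^{-cN^{s-1}},\qquad\mathbb E\|V\|^p\le1\quad(1\le p\le2K). \tag{14}$$

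**Step 1: The mean of $\operatorname{Tr}V^j$.** Let $|u|=\rho$ and $|\operatorname{Im}u|\ge1/N$. Put $R=(u-V)^{-1}$ and $\bar R=\mathbb ER$. By (14), $\mathbb E\|R\|^4\le C$. Gaussian integration by parts gives
$$(u-A-\mathcal S_V[\bar R])\bar R=1+D,\qquad D=\mathbb E\,\mathcal S_V[R-\bar R](R-\bar R).$$
Let $R_t$ be the resolvent of a $t$-correlated copy of $V$. The Gaussian covariance formula gives, for any matrix $Z$,
$$\operatorname{Tr}ZD=\int_0^1\mathbb E\sum_{i,j}\operatorname{Tr}\big(ZV_iRV_jRV_iR_tV_jR_t\big)\,dt.$$
The sum consists of two copies of the tensor $\sum_iV_i\otimes V_i$ joined by four matrices. By the argument for (4) and by (8), it is at most $C\|Z\|\|R\|^2\|R_t\|^2$. Hence $\|D\|_1\le C$.

By (11), $\|\bar R-M_V\|=o(1)$ when $|\operatorname{Im}u|\ge N^{-1/20}$. The same holds for the remaining $u$, since both functions have bounded derivatives as $u$ moves vertically away from the real axis. Taking trace norms in (12), we can absorb the quadratic term and get $\|\bar R-M_V\|_1\le C$. Lemma 7 then gives $|\operatorname{Tr}\bar R-Ng(u)|\le C$.

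Apply Cauchy's formula on $|u|=\rho$ to $\mathbb E\mathbf 1_\Omega\operatorname{Tr}R-Ng$. This function is $O(N)$ on the two arcs with $|\operatorname{Im}u|<1/N$, and $O(1)$ elsewhere. We obtain
$$|\mathbb E\mathbf 1_\Omega\operatorname{Tr}V^j-N\nu_j|\le C\rho^j.$$

**Step 2: The fluctuation of $\operatorname{Tr}V^j$.** Let $f_j(x)=x^j$ on $[-\rho_1,\rho_1]$, extended continuously by constants. Then $\operatorname{Tr}f_j$ is $\sqrt Nj\rho_1^{j-1}$-Lipschitz for the Hilbert–Schmidt norm. By (8), $v\sqrt N\le CN^{1/3-\varepsilon/2}$. Gaussian concentration and Step 1 give
$$\big\|\mathbf 1_\Omega(\operatorname{Tr}V^j-N\nu_j)\big\|_{L^r}\le C\sqrt r\,N^{1/3-\varepsilon/2}\rho^j. \tag{15}$$

**Step 3: Adding $B$.** Fix $V$, expand the powers, and apply Proposition 4 with powers of $V$ between the factors $B$. For $S\subset\{1,\dots,r\}$ this gives
$$\Big|\widetilde{\mathbb E}\prod_{i\in S}\big(\operatorname{Tr}(V+B)^{j_i}-\operatorname{Tr}V^{j_i}\big)\Big|\le|S|!\prod_{i\in S}N^{1/3}\big[(\|V\|+N^{-c})^{j_i}-\|V\|^{j_i}\big].$$
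On $\Omega$, the $i$-th factor on the right is at most $CN^{1/3-c}\rho^{j_i}$. We use Hölder's inequality and (15) for the indices outside $S$, and sum over $S$. This gives the claimed bound on $\Omega$ up to a factor $C^r$.

By (14) and the Cauchy–Schwarz inequality, the contribution of $\Omega^c$ is at most $r!\,(6N)^Ke^{-cN^{s-1}}\le r!\,\rho^K$. Decreasing $c$ completes the proof. ∎

## 4 Including the Invariant Component

### 4.1 Faber Polynomials

Define polynomials $Q_n$ of degree $n$ by the expansion at infinity
$$\frac1{\zeta(u)-x}=\sum_{n\ge0}Q_n(x)u^{-n-1}.$$
For fixed $t>0$, let $J=J(t)=\lfloor t\tau\gamma N^{2/3}\rfloor$. Cauchy's formula gives
$$(x/\tau)^J=\sum_{n\le J}a_n(t)Q_n(x),\qquad a_n(t)=\oint\Big(\frac{\zeta(u)}\tau\Big)^J\zeta'(u)u^{-n-1}\frac{du}{2\pi i}. \tag{16}$$
Let $p_t$ be the part of this sum with $n\le N^{1/3}\log N$. Constants may now depend on $t$.

**Lemma 9.** *The coefficients satisfy*
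$$0\le a_n(t)\le C\,\frac{n+1}N\exp\big(-cn^2N^{-2/3}\big). \tag{17}$$
*The polynomial $p_t$ is nonnegative and nondecreasing on $[\tau,\infty)$. For each fixed $Y>0$ and large $N$,*
$$|p_t(x)-(x/\tau)^J|\le N^{-2}\qquad\text{for }0\le x\le\tau+YN^{-2/3}. \tag{18}$$

*Proof.* The function $\zeta(u)/\tau=(u+\theta\sum_j\nu_ju^{-j-1})/\tau$ generates a probability law on $\mathbb Z$ with exponential tails. This law is centered because $\zeta'(1)=0$, and it has mass at least $c$ at both $-1$ and $-2$. Therefore
$$|\zeta(e^{y+i\phi})/\tau|\le e^{Cy^2-c\phi^2}\qquad(0\le y\le1,\ |\phi|\le\pi). \tag{19}$$
Integration by parts shows that $a_n$ is $\tau(n+1)/(J+1)$ times the coefficient of $u^{n+1}$ in $(\zeta/\tau)^{J+1}$. This coefficient is nonnegative. Using (19) with $y=c(n+1)/(J+1)$ bounds it by $CJ^{-1/2}e^{-cn^2/J}$. This proves (17).

For $|u'|\ge1$ we have
$$\frac1{\zeta(u)-\zeta(u')}=\frac1{u-u'}\Big(1-\theta\int\frac{\nu(da)}{(u-a)(u'-a)}\Big)^{-1}.$$
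As a series in $1/u$, the integral term has no constant coefficient. By (13), the absolute values of its coefficients sum to at most one. The coefficients of the second factor are thus dominated by a renewal sequence, so they are bounded by one. Hence
$$|Q_n(\zeta(u'))|\le(n+1)|u'|^n.$$
For $u'\ge1$ all these coefficients are nonnegative, so $Q_n\ge0$ on $[\tau,\infty)$. The same holds for $Q_n'$, whose generating function is $(\zeta-x)^{-2}$.

For $|u|>1$ we have $\theta\int|u-a|^{-2}\nu(da)<1$. So $\zeta(u)$ is real only for real $u$, and $\zeta$ is increasing on both real rays. The compact set $\mathbb C\setminus\zeta(\{|u|>1\})$ therefore contains $[0,\tau]$. Its boundary lies in $\zeta(\{|u|=1\})$, so the maximum principle gives $|Q_n|\le n+1$ on $[0,\tau]$.

Points of $[\tau,\tau+YN^{-2/3}]$ have the form $\zeta(u')$ with $1\le u'\le1+C_YN^{-1/3}$. Summing (17) against these bounds over $n>N^{1/3}\log N$ proves (18). ∎

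### 4.2 Expansion Using Ribbon Graphs

Fix $q$, on which constants may now depend. Let $X$ be a deterministic matrix in the symmetry class, and put $\xi_j=\operatorname{Tr}X^j-N\nu_j$. We expand
$$\Phi_{\mathbf n}=\mathbb E\prod_{i=1}^q\operatorname{Tr}Q_{n_i}(X+\sqrt\theta G).$$
With $R(u)=(u-X)^{-1}$, we have the identity of formal series
$$(\zeta(u)-X-\sqrt\theta G)^{-1}=\sum_{j\ge0}R(u)\big[(\sqrt\theta G-\theta g(u))R(u)\big]^j.$$

First ignore the terms $-\theta g$. Wick's formula gives a sum over gluings of $q$ rooted oriented polygons, with twists allowed if $\beta=1$. These are ribbon graphs with $q$ labeled faces. We draw the root of each face as a dangling half-edge, so that every corner of face $i$ carries one factor $R(u_i)$. Each edge has weight $\theta/N$. The weight of a vertex is the trace of the product of the factors at its corners.

Call a vertex a *leaf* if it has one edge and no root. A leaf arises from the untwisted pairing of two consecutive factors $G$, which replaces $\theta GRG$ by $\theta\langle R\rangle$. So inserting $-\theta g$ is the same as inserting a leaf of weight $-Ng$. The only effect of these terms is therefore to change the weight of each leaf to
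$$\operatorname{Tr}R(u)-Ng(u)=\sum_{j\ge1}\xi_ju^{-j-1}.$$

All other vertex weights have coefficients of the form $N\nu_j+\xi_j$, and $\nu_j\ge0$. Thus **$\Phi_{\mathbf n}$ is a polynomial in $\xi_1,\xi_2,\dots$ with nonnegative coefficients.** Its monomials $\xi_{j_1}\cdots\xi_{j_r}$ satisfy $\sum_ij_i\le|\mathbf n|:=\sum_in_i$. Only graphs with at most $|\mathbf n|/2$ edges contribute.

We now treat the $\xi_j$ as free variables. For fixed $t_1,\dots,t_q>0$ put
$$\Psi(\xi)=\sum_{\mathbf n}\Phi_{\mathbf n}(\xi)\prod_ia_{n_i}(t_i).$$
Let $\Psi^*$ be the part of this sum with all $n_i\le N^{1/3}\log N$.

**Lemma 10.** *For all $x\ge0$,*
$$\Psi\big((xN^{1/3}\rho^j)_{j\ge1}\big)\le Ce^{Cx}.$$

*Proof.* Put $m=xN^{-2/3}$ and $\nu'=\nu+m\delta_\rho$. We evaluate generating functions at $u_i=u=1+2y$, where $y>0$ satisfies $y\ge C_1\sqrt m$ with $C_1=2/(1-\rho)$. For $0\le a<1$ we have $1+y-a\ge(1+y)(1-a)$. Together with (13), this gives
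$$\zeta'(1+y)\ge\frac y{1+y},\qquad1-\theta\int\frac{\nu'(da)}{(1+y-a)^2}\ge\frac y{2(1+y)}. \tag{20}$$

**Step 1: Trees.** Let $U$ be the total weight of the planted plane trees, including the edge by which they are attached. We claim that $U\le y$. Suppose this holds for trees up to a given height. Decomposing at the first vertex bounds the weight of the trees up to the next height by
$$\theta\int\frac{\nu'(da)}{u-y-a}-\theta g(u)=y-\big(\zeta(1+2y)-\zeta(1+y)\big)+\frac{\theta m}{1+y-\rho}\le y.$$
The last step uses (20) and the convexity of $\zeta$. The claim follows by induction.

A component that is a tree has one face, and the generating function of such components is $Ng+NU/\theta$. Take $y=C_1\sqrt m+1/n$. The coefficients of $U$ up to order $u^{-n-1}$ then sum to at most $u^{n+1}y\le Cn^{-1}e^{Cn\sqrt m}$.

We apply this with $n=\ell N^{1/3}$ for $\ell=1,2,\dots$ and use (17). A tree component thus contributes to $\Psi$ a factor of at most
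$$C+C\sum_{\ell\ge1}e^{-c\ell^2+C\ell\sqrt x}\le Ce^{Cx}. \tag{21}$$
The weight factorizes over components, so it remains to treat graphs without tree components. We again write $q$ for their number of faces.

**Step 2: Schemes.** Delete leaves repeatedly, and then suppress the vertices of degree two that carry no root. Call the result the *scheme*. Let it have $E$ edges and $E-k$ vertices, so that $k\ge0$. Vertices without a root have degree at least three, and the others have at least one edge. Hence
$$E\le3k+2q.$$
Equality holds exactly when the roots sit at $q$ distinct vertices with one edge each and all other vertices are trivalent.

There are at most $C^{k+1}k!$ schemes with a given $k$. To see this, choose a spanning forest, untwist its edges, and cut the at most $k+q$ other edges. The resulting plane forest with half-edges and oriented roots can be chosen in $C^{k+1}$ ways. The cut edges can be restored in at most $2^{k+q}(2k+2q-1)!!$ ways.

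**Step 3: Estimates.** Each graph with a given scheme arises once by subdividing the edges and planting trees in the corners. By Step 1, a vertex with $d\ge2$ corners, together with its trees, has weight at most
$$N\int(1+y-a)^{-d}\nu'(da)\le2N(1-\rho)^{-d}.$$
By (20), the sum over the subdivisions of an edge is at most $2N^{-1}(1+1/y)$. A scheme therefore contributes at most $C^{k+1}N^{-k}(1+1/y)^{3k+2q}$.

Only $k\le n/2$ matters for $|\mathbf n|\le n$. Choose $y=C_1\sqrt m+(k+1)/n$ and multiply by $u^{n+q}$. The contribution of all schemes with this $k$ to $\sum_{|\mathbf n|\le n}\Phi_{\mathbf n}$ is then at most
$$Cn^{2q}e^{Cn\sqrt m}\,\frac{(Cn^3/N)^k}{k!^2}.$$
By (17), the terms of $\Psi$ with this $k$ and $(\ell-1)N^{1/3}\le|\mathbf n|\le\ell N^{1/3}$ sum to at most
$$C\ell^{3q}e^{-c\ell^2+C\ell\sqrt x}\,\frac{(C\ell^3)^k}{k!^2}. \tag{22}$$
The sum of the last fraction over $k$ is at most $e^{C\ell^{3/2}}$. Summing over $\ell$ gives $Ce^{Cx}$. ∎

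**Lemma 11.** *As $N\to\infty$, $\Psi^*(0)$ converges to a limit $\Lambda_\beta(t_1,\dots,t_q)$ that depends only on $\beta$ and the $t_i$.*

*Proof.* At $x=0$, the bounds (21) and (22) are summable and independent of $N$. So $\Psi^*(0)-\Psi(0)\to0$, and it suffices to find the limit for each scheme and for a tree component.

At $\xi=0$, graphs with leaves have weight zero. The generating function of a scheme is $N^{-k}$ times a product over its vertices and edges. A vertex contributes $\int\prod(u_i-a)^{-1}\nu(da)$, with one factor for each corner. An edge between faces $i$ and $j$ contributes
$$\theta\Big(1-\theta\int\frac{\nu(da)}{(u_i-a)(u_j-a)}\Big)^{-1}.$$
By (16), we must integrate this function against $\prod_i(\zeta(u_i)/\tau)^{J(t_i)}\zeta'(u_i)\,du_i/2\pi i$.

Put $\delta=(\theta/bN)^{1/3}$ and $u_i=e^{\delta w_i}$ with $\operatorname{Re}w_i=1$. Then $b\delta^2=(\gamma N^{2/3})^{-1}$. For fixed $w_i$,
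$$(\zeta(u_i)/\tau)^{J(t_i)}\to e^{t_iw_i^2},\qquad\zeta'(u_i)\,du_i\sim2b\delta^2w_i\,dw_i,$$
and the edge factor is asymptotic to $\theta/(b\delta(w_i+w_j))$. On the whole contour, the edge factors are $O(1/\delta)$ by (20), and $|\zeta'(u_i)|\le C\delta|w_i|$. Thus (19) justifies dominated convergence.

The contribution of a scheme is $O(N^{-k}\delta^{2q-E})$, which tends to zero unless $E=3k+2q$. In that case there are $q$ root vertices, each with asymptotic weight $1/\theta$, and $2k+q$ trivalent vertices, each with asymptotic weight $b/\theta$. The constants combine to
$$N^{-k}(2b\delta^2)^q\,\theta^{-q}\Big(\frac b\theta\Big)^{2k+q}\Big(\frac\theta{b\delta}\Big)^{3k+2q}=2^q.$$
The remaining integral of $\prod_iw_ie^{t_iw_i^2}\prod_{\text{edges}}(w_i+w_j)^{-1}$ does not depend on $\nu$ or $\theta$.

At $\xi=0$, a tree component is a single vertex with generating function $Ng$. Write $\theta g=(\zeta-1)-(u-1)$. The first term gives an exact differential and integrates to zero. The second gives the limit $-2\int w^2e^{tw^2}dw/2\pi i$, which is also independent of $\nu$ and $\theta$. ∎

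## 5 Proof of the Main Results

### 5.1 Proof of Theorem 1

The statement on the density is part of Lemma 7. Put $Z_t=\operatorname{Tr}p_t(H)$.

**Step 1: Convergence of moments.** The expansion in Section 4.2 is a polynomial identity in $X$, so it applies to $X=V+B$. By (2),
$$\mathbb E\prod_{i=1}^qZ_{t_i}=\mathbb E\,\widetilde{\mathbb E}\,\Psi^*(\xi),$$
with $\xi$ as in Proposition 8.

Let $\Psi^*_r$ be the homogeneous part of $\Psi^*$ of degree $r$. Lemma 10 with $x=r$ gives $\Psi_r^*((N^{1/3}\rho^j)_j)\le C^{r+1}r^{-r}$. All coefficients are nonnegative, and all monomials satisfy $\sum_ij_i\le qN^{1/3}\log N\le K$. We may therefore apply Proposition 8 term by term:
$$\Big|\mathbb E\prod_iZ_{t_i}-\Psi^*(0)\Big|\le\sum_{r\ge1}r!\,N^{-cr}C^{r+1}r^{-r}\le CN^{-c}.$$
By Lemma 11,
$$\mathbb E\prod_iZ_{t_i}\to\Lambda_\beta(t_1,\dots,t_q). \tag{23}$$
In particular, every moment of $Z_t$ is bounded in $N$.

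**Step 2: No negative eigenvalues.** Take $j=2\lfloor\log^2N\rfloor$. By (2) and Proposition 4,
$$\mathbb E\operatorname{Tr}(H-1)^j\le N\,\mathbb E\big(\|V-1\|+\sqrt\theta\|G\|+N^{-c}\big)^j\le N(4/5)^j.$$
The last step uses (13) and the bound (10) for $V-1$ and for $G$. Hence $H\ge0$ with probability tending to one.

**Step 3: The point process.** Put $y_i=\gamma N^{2/3}(\lambda_i-\tau)$. On the event $H\ge0$, Lemma 9 gives $p_t(\lambda_i)\ge-N^{-2}$ for all $i$. If also $y_1\ge Y$, then $Z_1\ge e^Y/2-1$ for large $N$. So $y_1$ is tight from above, and (18) shows that
$$Z_t-\sum_i(\lambda_i/\tau)^{J(t)}\to0\quad\text{in probability}.$$

As a function of $y_i$, the summand converges locally uniformly to $e^{ty_i}$. On the event $H\ge0$, the terms with $y_i<-Y$ sum to at most $2e^{-tY/2}\sum_i(\lambda_i/\tau)^{J(t/2)}$. It follows that the point processes $\sum_i\delta_{y_i}$ are tight. Along any subsequence with limit $\Xi$, the variables $Z_t$ converge jointly in law to $\int e^{ty}\,\Xi(dy)$.

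The bounds on higher moments give uniform integrability. Thus (23) yields
$$\mathbb E\prod_{i=1}^q\int e^{t_iy}\,\Xi(dy)=\Lambda_\beta(t_1,\dots,t_q)\qquad\text{for all }q\text{ and all }t_i>0.$$

The matrix $G$ itself satisfies (A1)–(A4), with $\tau=2+O(1/N)$ and $\gamma=1+O(1/N)$. Hence the Airy$_\beta$ process satisfies the same identities. By uniqueness of Laplace transforms, $\Xi$ has the same moment measures as the Airy$_\beta$ process. These determine the law, since the number of Airy points in a bounded set has exponential moments. Together with the tightness of $y_1$ from above, this gives the convergence of $(y_1,\dots,y_k)$. ∎

### 5.2 Proof of Theorem 2

Let $\Pi$ be a Poisson variable with mean $N^s$, independent of $G$, and put
$$H=(\Pi/N^s)^{1/2}G.$$
This matrix has the mean and covariance of $G$. So (A1), (A3) and (A4) hold, and $\tau=2+O(1/N)$.

Odd cumulants vanish. The $p$-th cumulant of $\Pi/N^s$ is $N^{-s(p-1)}$, so conditioning on $\Pi$ gives
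$$\kappa(\alpha_1,\dots,\alpha_{2p})=N^{-s(p-1)}\sum_{\text{pairings}}\ \prod_{\{i,j\}}\kappa(\alpha_i,\alpha_j).$$
Here $|\kappa(\alpha_i,\alpha_j)|\le2$, and it vanishes unless $d(\alpha_i,\alpha_j)=0$.

Extend each pairing to a tree by adding $p-1$ edges. Each added edge satisfies $(1+d)^{-s}\ge(2N)^{-s}$. Different pairings give different trees, since a tree has at most one perfect matching. Hence (A2) holds with $c_{\mathcal T}=C^{2p}$.

By the central limit theorem, $2N^{s/2}((\Pi/N^s)^{1/2}-1)\Rightarrow\mathcal N$. Independently, $N^{2/3}(\lambda_1(G)-2)\Rightarrow\mathfrak a_1$. Since $\lambda_1=(\Pi/N^s)^{1/2}\lambda_1(G)$, the theorem follows. ∎

### 5.3 Proof of Proposition 3

For $x\in(\tau,\tau+1)$ let $Y=-M'(x)\ge0$. Then $\langle Y\rangle\ge c$, and differentiating (1) gives
$$Y=M(1+\mathcal S[Y])M. \tag{24}$$
To prove (A4), it suffices to show $\|Y\|\le C(1+\langle Y\rangle)$.

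(a) We have $\mathcal S[Y]_{aa'}=N^{-1}\sum_{b,b'}\kappa(ab,b'a')Y_{bb'}$ and
$$|\kappa(ab,b'a')|\le C(1+|a-a'|+|b-b'|)^{-s}+C(1+|a-b'|+|b-a'|)^{-s}.$$
By the Cauchy–Schwarz inequality, the first term contributes at most $CN^{-1/2}\|Y\|_2(1+|a-a'|)^{1/2-s}$. This is summable in $a'$. By Young's inequality, the second term contributes a matrix of Hilbert–Schmidt norm at most $CN^{-1/2}\|Y\|_2$. Therefore
$$\|\mathcal S[Y]\|\le CN^{-1/2}\|Y\|_2\le C(\|Y\|\langle Y\rangle)^{1/2},$$
and (24) gives the claim.

(b) In this case $M$ is a multiple of the identity.

(c) Cumulants of independent matrices add, so (A1)–(A3) hold. For the sum we have $\mathcal S=\lambda^2\langle\cdot\rangle+\mathcal S_1$, where $\mathcal S_1$ preserves positivity. For $N\ge\lambda^2$, its norm is at most a constant $C_2$ independent of $\lambda$.

Taking the trace in (24) gives $\lambda^2\langle M^2\rangle\le1$, so $M^{-1}$ has an eigenvalue of size at least $\lambda$. By (1), the eigenvalues of $M^{-1}$ differ by at most $2C_0+C_2\|M\|$. For large $\lambda$, the bound $\|M\|\le1$ therefore implies $\|M\|\le2/\lambda$. By continuity from $x=\infty$, the latter bound holds for all $x>\tau$. Now (24) gives
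$$\|Y\|\le4\lambda^{-2}\big(1+\lambda^2\langle Y\rangle+C_2\|Y\|\big),$$
and the last term can be absorbed into the left-hand side. ∎

## References

[1] A. Adhikari and Z. Che. Edge universality of correlated Gaussians. *Electron. J. Probab.* 24, 2019.

[2] O. Ajanki, L. Erdős, and T. Krüger. Stability of the matrix Dyson equation and random matrices with correlations. *Probab. Theory Related Fields* 173, 2019.

[3] J. Alt, L. Erdős, T. Krüger, and D. Schröder. Correlated random matrices: band rigidity and edge universality. *Ann. Probab.* 48, 2020.

[4] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.

[5] M. Banna, I.-M. Dabo, and F. Merlevède. Spectral universality for matrices with non-linear correlated entries. arXiv:2609.39793, 2026.

[6] P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46, 1997.

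[7] D. C. Brydges and T. Kennedy. Mayer expansions and the Hamilton–Jacobi equation. *J. Stat. Phys.* 48, 1987.

[8] M. Duneau, D. Iagolnitzer, and B. Souillard. Decrease properties of truncated correlation functions and analyticity properties for classical lattices and continuous systems. *Comm. Math. Phys.* 31, 1973.

[9] L. Erdős, J. Henheik, and V. Riabov. Cusp universality for correlated random matrices. arXiv:2410.06813, 2024.

[10] L. Erdős, T. Krüger, and D. Schröder. Random matrices with slow correlation decay. *Forum Math. Sigma* 7, 2019.

[11] L. Erdős, S. Péché, J. A. Ramírez, B. Schlein, and H.-T. Yau. Bulk universality for Wigner matrices. *Comm. Pure Appl. Math.* 63, 2010.

[12] O. N. Feldheim and S. Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.* 20, 2010.

[13] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162, 2005.

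[14] J. W. Helton, R. Rashidi Far, and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*, 2007.

[15] J. Huang, B. Landon, and H.-T. Yau. Transition from Tracy–Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erdős–Rényi graphs. *Ann. Probab.* 48, 2020.

[16] J. O. Lee and K. Schnelli. Edge universality for deformed Wigner matrices. *Rev. Math. Phys.* 27, 2015.

[17] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.

[18] D.-Z. Liu and G. Zou. Edge universality for inhomogeneous random matrices. arXiv:2508.17838, 2025.

[19] J. A. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262, 2012.

[20] A. Okounkov. Random matrices and random permutations. *Int. Math. Res. Not.*, 2000.

[21] J. Reker. On the operator norm of a Hermitian random matrix with correlated entries. arXiv:2103.03906, 2021.

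[22] A. Soshnikov. Universality at the edge of the spectrum in Wigner random matrices. *Comm. Math. Phys.* 207, 1999.

[23] C. A. Tracy and H. Widom. Level-spacing distributions and the Airy kernel. *Comm. Math. Phys.* 159, 1994; On orthogonal and symplectic matrix ensembles. *Comm. Math. Phys.* 177, 1996.
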